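# Learning Horn formulas with $O(mn+m^3)$ queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Angluin, Frazier and Pitt learns a Horn formula with $m$ implications over $n$ variables from $O(m^2n)$ membership and equivalence queries. Whether this bound can be improved is a long-standing question in exact learning. The obstacle is that deleting variables from a counterexample can change which implication it violates, so the learner may pay for the same implication many times. We overcome this obstacle by keeping enough of each example's history to turn a costly change into evidence of an additional implication. The resulting algorithm is deterministic, runs in polynomial time, and makes $O(mn+m^2\min\{m,n\})$ queries. It improves the classical bound by a factor of order $\min\{m,n/m\}$ for $m\le n$, and it is optimal up to a constant for $m\le\sqrt n$. For all $m\le n$, it is optimal up to polylogarithmic factors among learners with polynomial-size Horn hypotheses.

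## I. Introduction

Horn formulas describe systems of if-then rules, and they are among the central classes that can be learned exactly in polynomial time from queries [1]. The algorithm of Angluin, Frazier and Pitt (AFP) [2] underlies methods for learning from entailment [5], learning first-order rules [6], approximating implicational theories [7], and extracting rules from language models [8]. In these applications a query is answered by an expert or by an expensive computation, so the number of queries is a primary cost.

A formula with $m$ implications over $n$ variables can be described with $O(mn)$ bits, whereas AFP uses $O(m^2n)$ queries. It stores up to $m$ negative examples and shrinks each of them up to $n$ times. Each time, it may spend $m$ queries deciding which example to shrink.

Unfortunately, the extra factor of $m$ has resisted removal. Arias, Balcázar and Tîrnăucă [4] ask whether the algorithm is optimal or can be improved. They report that lowering its query complexity was the main aim of the earlier study [3], and that this aim was not achieved. Their own algorithm has access to the more informative closure queries and has the same bound.

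*Contributions of our work:* We show that the bound can be improved, and we determine by how much.

- **An algorithm with fewer queries.** We learn every Horn formula with $O(mn+m^2\min\{m,n\})$ queries (Theorem 1). To our knowledge, this is the first asymptotic improvement on the total in [2] as a function of $m$ and $n$. At $m=\sqrt n$, it replaces $n^2$ by the optimal $n^{3/2}$. With closure queries, $O(m^2)$ equivalence queries suffice, regardless of $n$ (Corollary 1).

- **Necessity of both terms.** The term $mn$ is required by a standard argument. We show that the cubic term is also required, up to polylogarithmic factors, even with closure queries (Theorem 2).

## II. Problem Formulation

*Formulas:* Let $V$ be a set of $n$ variables. We identify an assignment with its set $x\subseteq V$ of true variables. Fix a symbol $\bot\notin V$ and put $\top=V\cup\{\bot\}$.

**Definition 1 (Horn formula).** An *implication* $B\to H$ has a *body* $B\subseteq V$ and a *head* $H\subseteq\top$. An assignment $x$ *violates* it if $B\subseteq x$ and $H\not\subseteq x$. A *Horn formula* is a conjunction of implications. It is *definite* if no head contains $\bot$.

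A Horn clause is an implication with $|H|=1$, so our upper bound also holds when $m$ counts clauses. Fix an unknown target $\varphi$ with $m\ge1$ implications. An assignment is *positive* if it violates none of them, and *negative* otherwise. Positive assignments are closed under intersection.

*Queries:* A *membership query* asks whether an assignment is positive. An *equivalence query* proposes a Horn formula. The teacher either accepts it as equivalent to $\varphi$ or returns an arbitrary assignment on which the two differ. Learning ends when a hypothesis is accepted. For definite targets, a *closure query* [4] on $x$ returns the least positive superset $x^\star$ of $x$. It also answers the membership query, since $x$ is positive exactly when $x^\star=x$.

The following standard bound is our benchmark.

**Proposition 1 (Information bound).** For $m\le n$, every deterministic learner needs $\Omega(mn)$ queries on some definite formula with $m$ clauses, even with closure queries.

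*Proof:* See Appendix B. $\square$

*Why greedy deletion fails:* Monotone formulas are learned with $O(mn)$ queries by deleting variables from each counterexample until it is minimal [1], [10]. As observed in [2], this fails for Horn formulas. Take $\varphi=(a\to b)\wedge(abd\to\bot)$, with the first implication already known. Greedy deletion can turn the counterexample $\{a,b,d\}$ into $\{a,d\}$ and then $\{a\}$. All three are negative, but the last teaches nothing new.

### A. Closely Related Work

*Ordered lists of negative examples:* From [2] we take the ordered list, refinement by intersection, and the use of positive examples to estimate heads. Arias and Balcázar [3] analyze AFP in terms of the number of implications. To bound the length of our list we use an invariant from [3] and [4]: a positive assignment lies between each stored example and its intersection with any earlier one.

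*Trading one query for another:* Bshouty, Goldman, Hancock and Matar [11] save a logarithmic factor in equivalence queries by asking more membership queries. We reduce the total.

*Lower bounds:* The published lower bounds we know of, including those from VC dimension [9] and certificates [12], do not exceed order $mn+m^2$. Our cubic bound hides bodies across blocks of variables, in the spirit of [11], and answers equivalence queries uninformatively, as in [13]. Its gadget combines expander codes [14] with distance amplification [15].

## III. Characterization of the Query Complexity

Write $\mu=\min\{m,n\}$. Our main result is the following.

**Theorem 1 (Learning Horn formulas).** Algorithm 1 exactly learns every Horn formula with $m$ implications over $n$ variables using
$$O(mn+m^2\mu)$$
membership and equivalence queries. It is deterministic, runs in polynomial time, and does not need to know $m$. Each of its hypotheses has at most $m$ implications.

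*Proof:* See Appendix C. $\square$

For $m\le\sqrt n$ the bound is $O(mn)$, which matches Proposition 1. The theorem also improves on the $O(mn)$ equivalence queries and $O(m^2n)$ closure queries of [4].

**Corollary 1 (Closure queries).** Definite Horn formulas can be learned in polynomial time with $O(m\mu)$ equivalence queries and $O(mn+m^2\mu)$ closure queries.

*Proof:* See Appendix D. $\square$

One might hope to remove the cubic term as well. The next result rules this out.

**Theorem 2 (Necessity of the cubic term).** There is a constant $C$ such that the following holds for $2\le m\le\min\{n,s\}$. Every learner whose hypotheses have at most $s$ implications needs $\Omega(m^3/\log^C s)$ queries on some definite formula with at most $m$ clauses over $n$ variables. This holds even with closure queries, and for randomized learners that succeed with probability $1/2$.

*Proof:* See Appendix E. $\square$

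Thus, for $m\le n$ and Horn hypotheses of polynomial size, the deterministic query complexity is $mn+m^3$ up to factors polylogarithmic in $n$. Some restriction on hypotheses is needed in Theorem 2, because the halving algorithm uses $O(mn)$ queries when arbitrary hypotheses are allowed.

## IV. Algorithm

The algorithm performs greedy deletions tentatively and checks them in batches. We describe its components and then give the pseudocode.

*Positive examples:* A set $\mathcal P$ stores every assignment found to be positive. Define
$$c(x)=\bigcap\{y\in\mathcal P:x\subseteq y\},$$
with $c(x)=\top$ if there is no such $y$. Positive answers are stored immediately, except in the loop of Scan, where they are stored when the loop ends.

*Slots:* The learner keeps an ordered list of *slots*, whose current length is $p$. Slot $j$ holds a counter $t_j$ and three negative assignments
$$g_j\subseteq w_j\subseteq u_j.$$
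The *guess* $g_j$ is a body of the hypothesis. The *checkpoint* $w_j$ is the value to which the guess returns after a failed check. The *fence* $u_j$ is the set against which later slots are checked. We write $\mathrm{new}(x)$ for a new slot with all three sets equal to $x$ and counter zero.

*Locked variables:* Slot $i$ is a *parent* of slot $j$ if $i<j$ and $u_i\subseteq w_j$. Greedy deletion in slot $j$ leaves untouched the variables in
$$K_j=\bigcup\{c(u_i): i\text{ is a parent of }j\}.$$

*Splitting:* If $c(g_j\setminus\{v\})\subseteq u_j$, the learner does not test $v$ again. It may later find a negative subset $x$ of $g_j$ that omits $v$, in which case its earlier tests are no longer reliable. But then the positive assignment $c(x)$ lies between $x$ and $u_j$, which proves that $x$ and $u_j$ violate different implications. The learner keeps both, as two new slots. Every restart of the tests therefore lengthens a list that can never have more than $m$ entries.

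---

**Algorithm 1: Learning a Horn formula**

Start with $\mathcal P=\emptyset$ and no slots. A slot is *quiet* if none of the four rules below applies to it. Repeat the following.

If some slot is not quiet, take the first such slot $j$ and execute the first applicable rule.

1. **Restore**, if $K_j\not\subseteq g_j$. Set $g_j\leftarrow w_j$ and $t_j\leftarrow0$.
2. **Audit**, if $c(g_j)\subseteq u_j$ or $t_j\ge p$. Call $\mathrm{Scan}(g_j,j)$.
3. **Trim**, if $u_j\not\subseteq c(g_j)$. Put $y=c(g_j)$ and query $u_j\cap y$ and $w_j\cap y$. If both are negative, set $u_j\leftarrow u_j\cap y$ and $w_j\leftarrow w_j\cap y$.
4. **Probe**, if some $v\in g_j\setminus K_j$ has $c(g_j\setminus\{v\})\not\subseteq u_j$. Increment $t_j$ and query $g_j\setminus\{v\}$. If it is negative, delete $v$ from $g_j$.

If all slots are quiet, ask the equivalence query $\bigwedge_{j\le p}(g_j\to c(g_j))$, and stop if it is accepted. Store a positive counterexample. On a negative counterexample $x$, call $\mathrm{Scan}(x,p+1)$.

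**Procedure $\mathrm{Scan}(x,j)$**

1. Set $k\leftarrow j$.
2. For $i=j-1,\dots,1$ in decreasing order, do the following if $u_i\not\subseteq x$. Query $g_i\cap x$, $w_i\cap x$ and $u_i\cap x$. If any of them is negative, replace $x$ by the first negative one and set $k\leftarrow i$.
3. Store the positive answers. If $k<j\le p$, set $g_j\leftarrow w_j$ and $t_j\leftarrow0$.
4. Execute the first applicable case.
   - **(a)** If $k=p+1$, append $\mathrm{new}(x)$.
   - **(b)** If $c(x)\subseteq u_k$, replace slot $k$ by $\mathrm{new}(x),\mathrm{new}(u_k)$, in this order.
   - **(c)** If $x\not\subseteq w_k$, replace slot $k$ by $\mathrm{new}(w_k),\mathrm{new}(x)$, in this order.
   - **(d)** Otherwise set $w_k\leftarrow x$, $g_k\leftarrow x$ and $t_k\leftarrow0$.

---

*Cost:* A scan uses at most $3p$ queries. We will show that every scan lengthens the list, removes a target body from a checkpoint, or confirms at least $p$ probes. The first two events occur $O(m\mu)$ times in total, and the third is paid for by the probes it confirms.

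## V. Conclusion

Horn formulas can be learned in polynomial time with $O(mn+m^3)$ queries. For $m\le\sqrt n$ this is the optimal order, and it is the same as for monotone formulas. For $\sqrt n<m\le n$ our upper and lower bounds differ by a polylogarithmic factor, which we have not determined.

## Appendix

### A. Some basic facts

For fixed $\mathcal P$, the map $c$ is extensive, monotone and idempotent. Each value other than $\top$ is positive. Values can only shrink as $\mathcal P$ grows.

**Lemma 1.** Suppose $y$ is positive and $a\cap x\subseteq y\subseteq a$. Then no implication of $\varphi$ violated by $a$ has its body contained in $x$. In particular, this holds if $a\cap x$ is positive.

*Proof:* If $B\subseteq a\cap x$ for an implication $B\to H$ of $\varphi$, then $B\subseteq y$, and so $H\subseteq y\subseteq a$. $\square$

For $1\le j\le p+1$, define
$$\mathcal F_j=\{x\subseteq V:\ c(u_i\cap x)\subseteq x\text{ for all }i<j\}.$$
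By monotonicity and idempotence, $\mathcal F_j$ is closed under intersection and contains every value of $c$ other than $\top$. The family belonging to a given slot can only grow when $\mathcal P$ grows, when an earlier fence shrinks, or when an earlier fence is replaced by two of its subsets.

Say that $x$ *respects* slot $i$ if it satisfies $g_i\to c(g_i)$. This property is preserved by intersection. A quiet slot $i$ satisfies
$$K_i\subseteq g_i,\qquad u_i\subseteq c(g_i)=c(u_i),\tag{1}$$
$$c(g_i\setminus\{v\})\subseteq u_i\quad\text{for all }v\in g_i\setminus K_i.\tag{2}$$
The equality in (1) follows from $g_i\subseteq u_i\subseteq c(g_i)$.

### B. Proof of Proposition 1

Maass and Turán [9] prove that learning a class of VC dimension $d$ deterministically takes $\Omega(d)$ membership and equivalence queries, even with arbitrary hypotheses.

We may assume that $n$ is large. Choose pairwise incomparable sets $A_1,\dots,A_m$ on $2\lceil\log_2m\rceil$ variables. Reserve one more variable $z$, and let $D$ consist of the remaining $\Omega(n)$ variables. Consider the formulas $\bigwedge_i(A_i\cup P_i\to z)$ with $P_i\subseteq D$. For $v\in D$, the assignment $A_i\cup(D\setminus\{v\})$ is positive exactly when $v\in P_i$. The VC dimension is therefore at least $m|D|$. On this class, $x^\star=x\cup\{z\}$ for every negative $x$, so one membership query simulates a closure query. $\square$

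### C. Proof of Theorem 1

A slot keeps its identity when its index shifts. Cases (b) and (c) destroy one slot and create two. We first establish the invariant
$$g_j\subseteq w_j\subseteq u_j\text{ are negative},\qquad w_j,u_j\in\mathcal F_j.\tag{3}$$

**Lemma 2.** Assume (3). If all slots before $j$ are quiet and $K_j\subseteq g_j$, then $g_j$, $w_j$ and $u_j$ respect every slot $i<j$.

*Proof:* Let $a\in\{w_j,u_j\}$ and suppose $g_i\subseteq a$. Then $c(g_i)\subseteq c(u_i\cap a)\subseteq a$ by (3).

Now suppose $g_i\subseteq g_j$. By (1) and the previous case, $u_i\subseteq c(g_i)\subseteq w_j$. Thus $i$ is a parent of $j$, and $c(g_i)=c(u_i)\subseteq K_j\subseteq g_j$. $\square$

**Lemma 3.** Assume (3) when Scan is called. At the end of its loop, before the new positive answers are stored, $x$ is negative and every $i<k$ satisfies
$$u_i\subseteq c(u_i)\subseteq x\qquad\text{or}\qquad u_i\cap x\text{ was answered positive}.\tag{4}$$
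After the answers are stored, $x\in\mathcal F_k$.

*Proof:* At the call, all slots before $j$ are quiet. The input is negative and respects all of them. For a counterexample this holds because it satisfies the hypothesis. For an audit it follows from Lemma 2, since Restore did not apply.

At slot $i$, the loop may intersect $x$ with one of $g_i,w_i,u_i$. The result is negative, and by Lemma 2 it still respects all slots before $i$. Hence the final $x$ respects all slots before $k$.

Each $i<k$ was examined with this final $x$ and left it unchanged. If $u_i\subseteq x$, then $c(u_i)=c(g_i)\subseteq x$. Otherwise all three queries were answered positive. This proves (4). Either alternative gives $c(u_i\cap x)\subseteq x$ once the answers are stored. $\square$

**Lemma 4.** Invariant (3) always holds, and $p\le m$.

*Proof:* Restore, Probe, and the reset in step 3 of Scan keep the guess a negative subset of the checkpoint. Trim intersects $u_j$ and $w_j$ with $y=c(g_j)$, which contains $g_j$ and belongs to $\mathcal F_j$. It does so only if both results are negative.

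Cases (a) and (d) preserve (3) by Lemma 3. In cases (b) and (c), slot $k$ is replaced by $\mathrm{new}(a),\mathrm{new}(b)$, where $a$ and $b$ are negative subsets of $u_k$ that belong to $\mathcal F_k$. It remains to check that $c(a\cap b)\subseteq b$.

In case (b), this is the condition $c(x)\subseteq u_k$. In case (c), $x\not\subseteq w_k$ forces $k<j$ and $x=u_k\cap x'$, where $x'$ is the value with which the loop reached slot $k$. The earlier candidate $w_k\cap x'=w_k\cap x$ was therefore positive and has been stored. Hence $c(w_k\cap x)\subseteq x$.

In every case the other slots retain (3), because their families $\mathcal F_j$ only grow.

Finally, for $i<j$, apply Lemma 1 with $a=u_j$, $x=u_i$ and $y=c(u_i\cap u_j)$. It shows that no target implication is violated by two fences. Every fence violates one, so $p\le m$. $\square$

All counts below hold for every finite initial part of the run.

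*Three kinds of scan:* Call a scan *growing* if it ends in (a), (b) or (c). Call it *refining* if it ends in (d) with $k<j$, and *confirming* if it ends in (d) with $k=j$. A growing scan increases $p$ by one, and $p$ never decreases. So there are at most $m$ growing scans, and at most $2m$ slots are ever created.

**Lemma 5.** There are at most $2m\mu$ refining scans.

*Proof:* We show that in a refining scan some target body is contained in the old $w_k$ but not in the final $x$. A checkpoint never grows, so this can happen at most $m$ times per slot, and also at most $n$ times per slot.

Let $x'$ be the value with which the loop reached slot $k$. If $g_k\cap x'$ was positive, then so is $g_k\cap x$, since the two are equal. By Lemma 1, any implication violated by $g_k$ has the required body.

Otherwise $x=g_k\cap x'$. Evaluate $c$ and $K_k$ as they were during the loop. We have $u_k\not\subseteq x'$, and $x'$ respects slot $k$. By (1) this implies $g_k\not\subseteq x'$, so we can choose $v\in g_k\setminus x$.

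If $v\notin K_k$, then (2) gives $c(x)\subseteq c(g_k\setminus\{v\})\subseteq u_k$. This inclusion survives the growth of $\mathcal P$, so the scan would have ended in (b). Therefore $v\in c(u_i)$ for some parent $i$ of $k$. Since $v\notin x$, (4) shows that $u_i\cap x$ is positive. By Lemma 1, any implication violated by $u_i\subseteq w_k$ has the required body. $\square$

**Lemma 6.** Restore is executed at most $2m^2$ times.

*Proof:* Whenever $g_j=w_j$, invariant (3) gives $K_j\subseteq g_j$. Probe preserves this inclusion, and $K_j$ can grow only when slot $j$ gains a parent. So slot $j$ gains a parent between its creation and its first Restore, and again between any two of its Restores. There are fewer than $2m^2$ pairs of slots. It therefore suffices to show that a lost parent is never regained.

A destroyed slot never returns, so consider a parent $i$ that is lost while both slots survive. Shrinking $u_i$ does not cause a loss. Neither does trimming slot $j$, because at that time $u_i\subseteq K_j\subseteq g_j$, and the new checkpoint contains $g_j$.

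The loss must therefore occur in case (d), with a new checkpoint $x\not\supseteq u_i$. By (4), $u_i\cap x$ is positive. Every later value $u_i'$ of the fence is obtained by intersecting $u_i$ with positive assignments, so $u_i'\cap x$ is positive too. Since $u_i'$ is negative, $u_i'\not\subseteq x$. Every later value of $w_j$ is a subset of $x$, so $i$ is never a parent of $j$ again. $\square$

*Batches:* Divide the life of each slot into *batches* at the moments when its counter is set to zero. A batch is *confirmed* if it is ended by a confirming scan. All other batches are *broken*, including the last one of each slot. A broken batch that is not the last of its slot is ended by Restore or by a scan that is not confirming. Such a scan resets at most two counters. The number $\beta$ of broken batches thus satisfies
$$\beta\le 2m+2m^2+2(m+2m\mu)=O(m^2).\tag{5}$$

*Counting probes:* For $a\in\{g_j,w_j\}$, call a variable $v$ *resolved for $a$* if
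$$v\notin a\qquad\text{or}\qquad c(a\setminus\{v\})\subseteq u_j.$$
This property persists when $\mathcal P$ grows or $a$ shrinks. It also persists when Trim intersects the fence with $y$. Indeed, the new value of $a$ is $a\cap y$, and
$$c\big((a\cap y)\setminus\{v\}\big)\subseteq c(a\setminus\{v\})\cap y.$$

Probe picks a variable that is unresolved for $g_j$, and either answer resolves it. Within a batch $g_j$ only shrinks, so the variables probed in a batch are distinct. Probe also requires $t_j<p\le m$. Hence a batch has at most $\mu$ probes.

A confirming scan sets $w_j=g_j$, so all variables probed in that batch become resolved for $w_j$. They remain resolved for $w_j$, and hence for its subset $g_j$, for the rest of the slot's life. The confirmed batches of a slot therefore contain at most $n$ probes altogether. The total number of probes is at most
$$2mn+\beta\mu.\tag{6}$$

*Counting queries in scans:* Growing and refining scans use at most $3m(m+2m\mu)$ queries. A confirming scan cannot have been triggered by $c(g_j)\subseteq u_j$, since it would then end in (b). Its batch thus has at least $p\ge1$ probes, while the scan uses at most $3p$ queries. So there are at most $2mn$ confirming scans, and they use at most $6mn$ queries in total.

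*Counting trims:* Call a trim *successful* if both answers are negative. It then strictly shrinks the fence, so there are at most $2mn$ successful trims.

An unsuccessful trim stores a positive assignment between $g_j$ and $u_j$. From then on $c(g_j)\subseteq u_j$, so the batch has no further trim and cannot be confirmed. There are thus at most $\beta$ unsuccessful trims. Each trim uses two queries.

*Counting equivalence queries:* Every negative counterexample starts a growing or refining scan, so there are at most $m+2m\mu$ of them.

A positive counterexample $y$ satisfies $g_j\subseteq y$ and $c(g_j)\not\subseteq y$ for some quiet slot $j$. There are two cases.

- If $u_j\subseteq y$, then by (1), storing $y$ strictly shrinks $c(u_j)$. This set never grows, so the case occurs at most $n+1$ times per slot.
- If $u_j\not\subseteq y$, then after storing $y$ we have $u_j\not\subseteq c(g_j)$. This persists until the slot has a successful trim or one of its broken batches ends. One of these must happen before the next equivalence query, which requires all slots to be quiet. The case therefore occurs at most $2mn+\beta+1$ times.

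*Total:* By (5), (6) and the counts above, the numbers of queries and of iterations are both $O(mn+m^2\mu)$. The algorithm therefore stops, and it can only do so with an accepted hypothesis. Each iteration takes polynomial time, because $|\mathcal P|$ is at most the number of queries. Each hypothesis has $p\le m$ implications. $\square$

### D. Proof of Corollary 1

Run Algorithm 1 starting from $\mathcal P=\{V\}$, so that all hypotheses are definite. The analysis above is unchanged. Answer membership queries by closure queries. Also ask for $g_j^\star$ whenever a guess is created or changed, which by (5) and (6) adds $O(mn+m^2\mu)$ queries.

When the algorithm proposes a hypothesis, check whether $g_j^\star\ne c(g_j)$ for some $j$. If so, then $g_j^\star\subsetneq c(g_j)$, and $g_j^\star$ serves as a positive counterexample. Otherwise $\varphi$ entails the hypothesis, and we pass the query to the teacher. Any counterexample it returns is negative, so at most $m+2m\mu+1$ equivalence queries are passed on. $\square$

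### E. Proof of Theorem 2

Let $L=\lceil\log_2s\rceil+L_0$ for a sufficiently large constant $L_0$. We may assume that $m$ exceeds any prescribed fixed power of $L$, since otherwise the claim is trivial for large $C$.

We use the following standard consequence of the expansion of random regular bipartite graphs [14]. There are constants $\delta>0$ and $\Delta$ such that, for every large even $N$, there are $N/2$ subsets of $[N]$, called *checks*, with these properties. Each check has size at most $\Delta$. Every nonempty set of at most $\delta N$ positions meets some check in exactly one position.

**Lemma 7 (Gadget).** There are a variable set $W$, a subset $D\subseteq W$, an integer $M\ge1$, and a definite Horn formula $G$ on $W$, with at most $\gamma=L^{O(1)}$ variables and at most $\gamma$ clauses, such that the following holds. Put $d(x)=|D\setminus x|/M$. There is a set $U$ of at least $4s$ models of $G$ for which:

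1. $d(y)=1$ for all $y\in U$;
2. $d(x)\ge2-1/L$ for every model $x\notin U\cup\{W\}$;
3. the intersection of two distinct members of $U$ is a model outside $U\cup\{W\}$.

*Proof:* Take $N=2L+4$. A *codeword* is a string in $\{0,1\}^N$ with even parity on every check. There are at least $2^{N/2}\ge4s$ codewords.

Put $M=L(N+1)$ and choose $\tau=O(\log L)$ with $(1-\delta)^\tau\le1/(2eL)$. Draw sets $S_1,\dots,S_M\subseteq[N]$ independently, each by sampling $\tau$ positions with replacement. A fixed set of more than $\delta N$ positions misses at least $N+1$ of them with probability at most
$$\binom{M}{N+1}(2eL)^{-(N+1)}\le2^{-(N+1)}.$$
By a union bound, we can fix the $S_a$ so that every such set misses at most $M/L$ of them.

The variables are $\ell(\nu,\sigma)$, meaning "position $\nu$ has value $\sigma$", and $e(a,\alpha)$ for $\alpha\in\{0,1\}^{S_a}$, meaning "pattern $\alpha$ is excluded on $S_a$". Let $D$ consist of the $e$-variables. The clauses are as follows.

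- The pair $\ell(\nu,0),\ell(\nu,1)$ implies every variable.
- Values for all but one position of a check imply the value of the last position that gives even parity.
- For $\nu\in S_a$, the variable $\ell(\nu,\sigma)$ implies each $e(a,\alpha)$ with $\alpha_\nu\ne\sigma$. Conversely, these variables together imply $\ell(\nu,\sigma)$.

There are $L^{O(1)}$ variables and clauses.

Consider a model other than $W$. No position has both values, so each $S_a$ has an unexcluded pattern. If all positions have values, they form a codeword, and its restriction is the only unexcluded pattern on each $S_a$. Each codeword gives exactly one such model, and we let $U$ be the set of these models.

Otherwise the set of positions without a value is nonempty and meets no check exactly once. It therefore has more than $\delta N$ elements and meets at least $M-M/L$ of the $S_a$. Each set it meets has at least two unexcluded patterns, which proves item 2. Item 3 holds because a position where two codewords differ has no value in the intersection. $\square$

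*The random target:* Take $h=\lfloor m/(2\gamma)\rfloor$ disjoint copies of the gadget, called *blocks*, and one more variable $z$. Set
$$r=\lfloor m/2\rfloor,\qquad\lambda=\gamma+L+5,\qquad\pi=\lambda/r.$$
For each *row* $i\le r$ and block $b\le h$, draw independently a *part* $P_{ib}$. It contains each variable of that block's copy of $D$ independently with probability $1-\pi^{1/M}$. The target consists of the gadget clauses and the $r$ clauses $\bigcup_bP_{ib}\to z$. It has at most $m$ clauses and at most $n$ variables. Any remaining variables are irrelevant and are ignored below.

For a model $x$ of a block, $\Pr[P_{ib}\subseteq x]=\pi^{d(x)}$. This equals $\pi$ for $x\in U$. Since $\pi\ge1/s$, it is at most $2\pi^2$ for $x\notin U\cup\{W\}$.

Let $f_{ib}$ be the fraction of members of $U$ that contain $P_{ib}$. Let $E$ be the event that all of the following hold.

- **(E1)** In each block, every member of $U$ contains a part.
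- **(E2)** In each block, every model other than $W$ contains at most $6\lambda$ parts.
- **(E3)** $\sum_{i,b}f_{ib}^2\le30hr\pi^2$.

By union and Chernoff bounds, (E1) or (E2) fails with probability at most $h2^\gamma(e^{-\lambda}+2^{-6\lambda})\le1/16$. By item 3 of Lemma 7, $\mathbb E f_{ib}^2\le\pi/|U|+2\pi^2\le3\pi^2$, so (E3) fails with probability at most $1/10$. Hence $\Pr[E]>4/5$.

*Answering closure queries:* The teacher maintains a set of *revealed* parts, initially empty. Given $x$, let $\bar x$ be its closure under the gadget clauses, with restrictions $\bar x_b$ to the blocks. To answer, it suffices to decide whether $x$ is *hit*, meaning that some row $i$ has $P_{ib}\subseteq\bar x_b$ for all $b$.

A block is *active* if $\bar x_b\ne W$. A row is *alive* if all its revealed parts are contained in $\bar x$. The teacher declares a hit at once in two cases:

- some alive row has no unrevealed part in an active block;
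- there is exactly one active block $b$, and $\bar x_b\in U$.

Both declarations are correct on $E$.

Otherwise the teacher performs a *test*. For each alive row, it selects the first two unrevealed parts in active blocks, or the only one if there is just one. The test *succeeds* if, for some row, the selected parts are contained in $\bar x$. The teacher then reveals them for the first such row and handles the query afresh. If the test fails, $x$ is not hit.

*Answering equivalence queries:* For $y\in U$, let $x_{b,y}$ equal $y$ on block $b$ and $W$ on the other blocks, with $z$ false. By (E1), it is negative. If the hypothesis accepts some $x_{b,y}$, the teacher returns the first such assignment.

Otherwise it takes the first block $b$ in which more than $s$ members of $U$ contain no revealed part. Among these members it takes the first pair $y\ne y'$ for which $x_{b,y}$ and $x_{b,y'}$ violate a common implication of the hypothesis. Their intersection $x$ also violates that implication, and it satisfies the gadget clauses. Neither case of an immediate hit applies to $x$, so the teacher tests it. On failure, $x$ is a positive counterexample and is returned. On success, the teacher reveals parts as above and handles the equivalence query afresh.

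*Stopping:* Put $R=\lfloor hr/(240\lambda^2)\rfloor$. We run this process whether or not $E$ holds. We stop it at the $R$-th success, or if the revealed parts alone violate (E2), or if the required block does not exist.

On $E$, only the first of these can happen. Indeed, at most $2R$ parts are revealed, so Cauchy–Schwarz and (E3) give
$$\sum_{\text{revealed}}f_{ib}\le\sqrt{60Rhr\pi^2}\le h/2.$$
In some block, therefore, at least $|U|/2>s$ members of $U$ contain no revealed part. Thus on $E$, until the $R$-th success, all answers are correct and no hypothesis is accepted. Off $E$, or after stopping, an actual teacher may answer in any correct way.

*Successes are rare:* For a given test, sum over the alive rows the probability, under the original product distribution, that the selected parts lie in $\bar x$.

A row with two selected parts contributes at most $\pi^2$. If only one block is active, its model is outside $U\cup\{W\}$, and each row contributes at most $2\pi^2$. If several blocks are active, a row with one selected part has a revealed part inside $\bar x$ in one of the first two active blocks. By the stopping rule there are at most $12\lambda$ such rows, each contributing at most $\pi$. The sum is therefore at most
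$$q=2r\pi^2+12\lambda\pi=14\lambda^2/r.$$

Fix the learner's random choices and consider its first $Q$ queries. Each causes at most one failed test. If $R$ successes occur, they do so among the first $Q+R$ tests.

Fix the positions of these successes. The *record* of a success lists the parts revealed and their values. Given the positions and the earlier records, the interaction up to the next success is determined. The possible next records have total probability at most $q$ under the original distribution. Different records concern disjoint sets of independent parts, so the probability that the target agrees with a sequence of records is the product of their probabilities. Summing from the last record to the first, and then over positions, gives
$$\Pr[R\text{ successes}]\le\binom{Q+R}{R}q^R\le\left(\frac{eq(Q+R)}{R}\right)^R.$$

By our assumption on $m$, we have $q\le1/16$ and $R\ge2$. For $Q=\lfloor R/(16q)\rfloor$, the last bound is at most $(e/8)^2<1/8$. With probability greater than $4/5-1/8>1/2$, the learner has therefore not finished after $Q$ queries. Averaging gives a fixed target on which the same is true. Finally,
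$$Q=\Omega(hr^2/\lambda^4)=\Omega\big(m^3/L^{O(1)}\big).\qquad\square$$
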